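# The minimum width of universal permutation equivariant deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sannai, Takai and Cordonnier proved that ReLU networks with $G$-equivariant layers approximate every continuous $G$-equivariant map, for any group $G\le S_n$. We determine exactly how wide such networks have to be. For large $n$, the width $2\binom{n}{k_n}$ suffices for every group, target and accuracy, where $k_n=n/2-1$ if $4\mid n$ and $k_n=\lfloor n/2\rfloor$ otherwise. For the alternating group $A_n$, one neuron fewer does not suffice. Every other group needs asymptotically at most half of this width.

## 1 Introduction

A standard way to build a symmetry into a neural network is to let a group $G$ permute the neurons of each layer and to make every affine map equivariant. Zaheer et al. (2017) did this for sets. Sannai, Takai and Cordonnier (2019) showed that, for every $G\le S_n$, such networks approximate all continuous equivariant maps $\mathbb R^n\to\mathbb R^n$ on compact sets. They obtained width $n^3$ for $G=S_n$, but gave no width bound for general $G$.

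Without symmetry, width $2n$ is enough (Hanin and Sellke, 2017). With symmetry, neurons come in whole orbits, and the known general constructions use very large ones. The best of them known to us, by Ravanbakhsh (2020), uses $|G|$ neurons per channel, which is $n!/2$ for $A_n$. Its number of channels also grows with the accuracy.

In this paper we find, for large $n$, the smallest width at which the theorem of Sannai et al. holds for all groups of degree $n$.

### 1.1 Contributions

- We prove equivariant universal approximation with total width $W_n=2\binom n{k_n}\sim 2^n\sqrt{8/(\pi n)}$, independently of the group, the target and the accuracy.
- We prove that $W_n$ is exactly optimal. The lower bound holds for every pointwise activation, every depth and every number of channels.
- We show that $A_n$ is the only extremal group. Groups containing no alternating group on more than half of the points need width at most $1.97^n$.

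### 1.2 Related works

Maron et al. (2019) proved invariant universality with tensors of order $n(n-1)/2$. They also showed that $A_n$ needs order at least $(n-2)/2$, because lower orders cannot distinguish $A_n$ from $S_n$. Our lower bound uses this idea and their Vandermonde target, for arbitrary hidden actions. Keriven and Peyré (2019) treated graphs, and Segol and Lipman (2020) treated sets. Yarotsky (2018), Ravanbakhsh (2020) and Maruyama (2026) obtain universality by group averaging. Pacini et al. (2025) prove universality of deep networks relative to their separation power, with unbounded numbers of channels. Siegel et al. (2026) give approximation rates for particular architectures. These works do not determine the minimum width.

We borrow several techniques.

- The states in Section 3 are the permutation group analogue of the trellis states of group codes (Forney and Trott, 1993).
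- Keeping a copy of the input while taking successive maxima and minima is due to Hanin and Sellke (2017).
- Studying a gate through the large alternating group in its stabilizer is the support method for symmetric circuits (Dawar and Wilsenach, 2020).
- Isolating large diagonal alternating groups, as in Appendix B, is a standard device in work of Babai, Luks, Pyber and Seress on permutation groups.

## 2 Preliminaries and main results

A group $G\le S_n$ acts on $\mathbb R^n$ by $(gx)_i=x_{g^{-1}i}$, and likewise on $\mathbb R^Y$ for a finite $G$-set $Y$. For $S\subset[n]$, let $S^c$ be its complement and $G_{(S)}$ its pointwise stabilizer. If $S$ is invariant, $G^S$ is the group induced on it. Put
$$\sigma_S(x)=\sum_{i\in S}x_i,\qquad B_n=\binom n{\lfloor n/2\rfloor}.$$
Logarithms are natural, and all asymptotic estimates are uniform in $G$.

**Definition 2.1.** A *$G$-network* is a composition $L_D\circ\mathrm{ReLU}\circ\cdots\circ\mathrm{ReLU}\circ L_1$. Each $L_t:\mathbb R^{Z_{t-1}}\to\mathbb R^{Z_t}$ is affine and $G$-equivariant, the $Z_t$ are finite $G$-sets, and $Z_0=Z_D=[n]$. Its *width* is $\max_{0<t<D}|Z_t|$.

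Let $w(G)$ be the least $w$ with the following property: for every $G$-stable compact $K\subset\mathbb R^n$, every continuous equivariant $F:K\to\mathbb R^n$ is a uniform limit of $G$-networks of width at most $w$.

On a compact set, a layer can copy any affine function of the previous layer: add a large bias and subtract it later. We use this without comment.

**Example 2.1 (Oriented subsets).** Let $e_S$, $|S|=j$, be the standard basis of $\Lambda^j\mathbb R^n$. Then $S_n$ permutes the set $Y_j=\{\pm e_S\}$, which has $2\binom nj$ elements.

**Proposition 2.1 (Hanin and Sellke, 2017).** *Every continuous map from a compact subset of $\mathbb R^a$ to $\mathbb R^b$ is a uniform limit of ordinary ReLU networks of width $a+b$.*

To state the main theorem, put
$$W_n=2\binom n{k_n},\qquad k_n=\begin{cases}n/2-1&\text{if }4\mid n,\\ \lfloor n/2\rfloor&\text{otherwise.}\end{cases}$$

**Theorem 2.1 (Equivariant universal approximation with optimal width).** *For all sufficiently large $n$,*
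$$\max_{G\le S_n}w(G)=w(A_n)=W_n.$$

**Theorem 2.2.** *If $G\le S_n$ and $G\ne A_n$, then $w(G)\le(\frac12+o(1))W_n$. If $n$ is large and $G$ contains no $\mathrm{Alt}(\Delta)$ with $|\Delta|>n/2$, then $w(G)\le1.97^n$.*

In Section 3, we build a network that reads the input one coordinate at a time, and choose a reading order that needs little memory. This proves Theorem 2.2. Section 4 gives a finer construction showing $w(A_n)\le W_n$, and Section 5 shows $w(A_n)\ge W_n$. Together these prove Theorem 2.1.

## 3 General case

The subgroups $G_{(S)}$ and $G_{(S^c)}$ commute. Put
$$\lambda_G(S)=[G:G_{(S)}G_{(S^c)}].$$
The *cost* of an ordering of $[n]$ is the maximum of $\lambda_G$ over its initial segments. Let $\tau(G)$ be the least number such that each point is the last point of some ordering of cost at most $\tau(G)$.

For $H\le G$, and for sets $S,S'$ differing in one point,
$$\lambda_G(S)\le[G:H]\,\lambda_H(S),\qquad \lambda_G(S')\le n\,\lambda_G(S).\tag{1}$$
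The second inequality holds because one pointwise stabilizer shrinks by a factor at most $n$ and the other does not shrink.

**Proposition 3.1.** *For every $n$ and every $G\le S_n$, we have $w(G)\le\tau(G)+2n$.*

*Proof.* We use $n$ neurons to store $x$, $n$ neurons to accumulate the output, and at most $\tau(G)$ working neurons.

*Step 1: the states.* Fix $i_0\in[n]$ and an ordering $\omega_1,\dots,\omega_n=i_0$ of cost at most $\tau(G)$. For $0\le j<n$, put $T_j=\{\omega_1,\dots,\omega_j\}$ and $H_j=G_{(T_j)}G_{(T_j^c)}$. Level $j$ is the $G$-set $G/H_j$. Level $0$ is a point, and level $n-1$ is the orbit $O$ of $i_0$. Draw the edges $gH_{j-1}\to gH_j$ for $g\in G$.

Every path from level $0$ has the form $(gH_0,\dots,gH_j)$ for a single $g$. Indeed, suppose $g$ works up to level $j-1$ and the next edge is $g'H_{j-1}\to g'H_j$. Then $g'=gab$ with $a\in G_{(T_{j-1})}$ and $b\in G_{(T_{j-1}^c)}$. Since $a\in H_0\cap\dots\cap H_{j-1}$ and $b\in H_j$, the element $ga$ works up to level $j$.

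*Step 2: detecting an orbit.* Fix $c\in K$ and $\delta>0$. For $s=gH_j$ with $j\ge1$, put $\ell_s=\sigma_{gT_j}(x)-\sigma_{T_j}(c)$. At level $0$, put $\ell_s=\sigma_{[n]}(x-c)$. Define
$$u_s=\mathrm{ReLU}\big(\min(v_s,\ \delta-|\ell_s|)\big),\qquad v_s=\sum_{s'\to s}u_{s'},$$
with $v_s=1$ at level $0$. Three equivariant layers on $G/H_j$ compute this:
$$z_s=\mathrm{ReLU}(\delta-\ell_s-v_s),\quad z'_s=\mathrm{ReLU}(2\ell_s+z_s),\quad u_s=\mathrm{ReLU}(\delta+\ell_s-z'_s).$$
We have $u_s>0$ exactly when $|\ell|<\delta$ along some path from level $0$ to $s$.

Write $d_i(x)$, $i\in O$, for the values at level $n-1$, and put $d_i=0$ outside $O$. Then $d_{i_0}(c)>0$. If $d_i(x)>0$, Step 1 and differences of partial sums give $g\in G$ with $gi_0=i$ and $\|x-gc\|_\infty<2\delta$.

*Step 3: accumulation.* Adding a constant, assume $F>0$. Choose $\delta$ so that $F$ varies by less than $\varepsilon$ over distances less than $2\delta$. Since $F_{gi_0}(gc)=F_{i_0}(c)$,
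$$d_i(x)>0\ \Longrightarrow\ |F_i(x)-F_{i_0}(c)|<\varepsilon.$$
Finitely many pairs $(c,i_0)$ give open sets $\{(x,i):d_i(x)>0\}$ covering $K\times[n]$. By compactness, for large $M$ every $(x,i)$ satisfies $Md_i(x)\ge\|F\|_\infty$ for one of these pairs. Hence
$$y_i=\max_{(c,i_0)}\min\big(F_{i_0}(c),\,Md_i(x)\big)$$
is within $\varepsilon$ of $F_i(x)$.

Starting from $y=0$, process the pairs one after another. With $a=F_{i_0}(c)$, the update on $O$ takes three layers:
$$z_i=\mathrm{ReLU}(a-Md_i),\quad y_i\leftarrow\mathrm{ReLU}(y_i-a+z_i),\quad y_i\leftarrow\mathrm{ReLU}(y_i+a-z_i).\qquad\square$$

The main group-theoretic ingredient is the following, proved in Appendix B. Put $\gamma=\frac1{10}\log720<\log2$.

**Proposition 3.2.** *For every $G\le S_n$ there is an integer $0\le m\le n$ such that*
$$\log\tau(G)\le m\log2+\gamma(n-m)+o(n),$$
*and such that, if $m>n/2$, then $G$ contains $\mathrm{Alt}(\Delta)$ for a set $\Delta$ of size $m$.*

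*Proof of Theorem 2.2.* If $m\le n/2$, then $\tau(G)\le(2e^\gamma)^{n/2}e^{o(n)}$, and $\sqrt{2e^\gamma}<1.966$. This gives the second assertion.

For the first, we need $\tau(G)\le(1+o(1))B_n$. This is clear if $m\le0.99n$. Otherwise take a largest $\Delta$ with $\mathrm{Alt}(\Delta)\le G$, and put $r=n-|\Delta|<0.01n$. Alternating groups on two overlapping sets of size at least $3$ generate the alternating group of the union. Hence $\Delta$ is invariant.

If $r\le1$, then $G$ is $S_n$, $S_{n-1}$ or $A_{n-1}$. Every ordering then has cost at most $\max(B_n,2B_{n-1})\sim B_n$.

If $r\ge2$, the elements even on $\Delta$ form a subgroup $\mathrm{Alt}(\Delta)\times P$ of index at most $2$, with $P\le S_r$. Proposition 3.2 gives $\tau(P)=O(3^r)$. Listing $\Delta$ and $\Delta^c$ one after the other, in either order, we obtain from (1)
$$\tau(G)\le2\max(2B_{n-2},\tau(P))\sim B_n.\qquad\square$$

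## 4 Alternating case

For $A_n$, Proposition 3.1 gives width $2B_n+2n$. To reach $W_n$, the largest layers must carry the input themselves, and for $4\mid n$ the middle level must be halved.

**Proposition 4.1.** *For large $n$, we have $w(A_n)\le W_n$.*

Write $k=k_n$. Call a level $j$ *tight* if $j\in\{k,n-k\}$, *folded* if $4\mid n$ and $j=n/2$, and *ordinary* otherwise. A tight level has $|Y_j|=W_n$. An ordinary level has $|Y_j|\le2\binom n{k-1}\le(1-1/n)W_n$. The folded level will use only $B_n$ neurons. So there is room for polynomially many further neurons beside any level that is not tight. We use them through a variant of the construction of Sannai et al. for $S_n$.

**Lemma 4.1.** *Continuous $S_n$-equivariant maps from $\mathbb R^n$ to $\mathbb R^n$ or $\mathbb R^{n\times n}$ can be uniformly approximated on compact sets by $S_n$-equivariant layers of width $O(n^3)$.*

*Proof.* By the Stone–Weierstrass theorem and averaging, assume the map is polynomial. Its $(i,i')$ entry is a polynomial in $x_i$, $x_{i'}$ and the first $n$ power sums. This polynomial can be chosen to depend only on whether $i=i'$. Apply Proposition 2.1 at each coordinate to obtain the powers, sum them, and apply it again at each pair. The vector case is the diagonal. $\square$

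We call these maps *side maps*. We use them exactly and replace them by networks at the end, which is allowed because all our operations are continuous. Continuous equivariant maps on compact invariant sets extend to $\mathbb R^n$ by Tietze's theorem and averaging. In particular, we may assume $K=[-R,R]^n$.

We prove Proposition 4.1 in four steps:

1. We reduce the problem to computing certain signs.
2. We introduce gates on $Y_j$.
3. We compute the signs, assuming that $x$ is always available.
4. We pass $x$ through the tight levels.

**Step 1.** For a transposition $t$, put $F^\pm(x)=\frac12(F(x)\pm tF(tx))$. Then $F=F^++F^-$, the map $F^+$ is $S_n$-equivariant, and $F^-(gx)=\mathrm{sgn}(g)\,gF^-(x)$. Thus $F_i^-$ vanishes when two coordinates other than the $i$-th agree.

Put $\chi_i(x)=0$ in that case. Otherwise let $\chi_i(x)$ be the sign of the permutation that lists the indices other than $i$ in increasing order of $x$, followed by $i$. Then $f_i=\chi_iF_i^-$ defines a continuous $S_n$-equivariant map, and $F_i^-=\chi_if_i$.

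Choose $\delta>0$ so that $|F_i^-(x)|<\varepsilon$ outside the closed set
$$Z=\{(x,i)\in K\times[n]:\text{the coordinates other than }x_i\text{ are pairwise at least }3\delta\text{ apart}\}.$$
Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted coordinates. For $1\le p<n$, put
$$K_p=\{x\in K:x_{(r+1)}-x_{(r)}>\delta\text{ for all }r\ne p\},$$
$$U_p=\{(x,i):x\in K_p,\ x_i\in\{x_{(p)},x_{(p+1)}\}\}.$$
The sets $U_p$ are open in $K\times[n]$ and $S_n$-invariant. They cover $Z$: for $(x,i)\in Z$, only gaps adjacent to $x_i$ can be at most $\delta$, and at most one of them is.

Take continuous $S_n$-equivariant maps $h^p:K\to[0,1]^n$ with $h_i^p(x)=0$ outside $U_p$ and $\sum_ph^p_i\le1$, with equality on $Z$. Suppose we can compute bounded maps $d^p$ such that
$$d_i^p(x)=\chi_i(x)\qquad\text{for }(x,i)\in U_p.\tag{2}$$
Then
$$F_i^++\sum_p h_i^pf_i\,d_i^p\tag{3}$$
is within $\varepsilon$ of $F_i$. Side maps and Proposition 2.1, applied at each $i$, approximate (3) in polynomial width.

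**Step 2.** A *gate* at level $j$ is given by numbers $q_S$, $|S|=j$. Fix a small $\eta>0$. On a *signal* $o=\sum o_Se_S\in\Lambda^j\mathbb R^n$, the neuron $\xi=\pm e_S$ computes
$$z_\xi=\mathrm{ReLU}(q_S+\eta\langle\xi,o\rangle).$$
The next layer can read, linearly and equivariantly,
$$\frac1{2\eta}\sum_\xi z_\xi\,\xi=\sum_S\theta_So_Se_S,\qquad \frac{z_{e_S}+z_{-e_S}}2=\mathrm{ReLU}(q_S)+O(\eta|o_S|),\tag{4}$$
where $0\le\theta_S\le1$. The first quantity is the *gated signal*.

The gate is *open* at $S$ if $q_S\ge\frac12$ and *closed* if $q_S\le-\frac12$. For bounded signals and small $\eta$, these give $\theta_S=1$ and $\theta_S=0$ respectively, even if $q$ is perturbed by $\frac14$. A gate that is open everywhere stores the signal.

At the folded level, $n/2$ is even. So the Hodge star $*$ is an involution of $Y_{n/2}$ without fixed points, and it commutes with $A_n$. If $*o=o$ and $q_S=q_{S^c}$, then $z_\xi=z_{*\xi}$. We identify these two neurons, which leaves $B_n$ neurons.

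Put $\mathbf1=\sum e_i$ and $o_0=1$. Obtain $o_j$ by gating $o_{j-1}\wedge\mathbf1$, or by gating $(1+*)(o_{j-1}\wedge\mathbf1)$ at the folded level. For any gates, all coefficients are bounded by $2\cdot n!$.

**Step 3.** Define the soft ranks and their indicators by
$$\rho_i=\tfrac12+\sum_{i'}s(x_i-x_{i'}),\qquad a_i^r=\mathrm{ReLU}(1-|\rho_i-r|),$$
where $s(t)$ is $\frac12+\frac t{2\delta}$ truncated to $[0,1]$. We always have $1\le\rho_i\le n$ and $\sum\rho_i=n(n+1)/2$.

Let $x\in K_p$. Each rank $r\notin\{p,p+1\}$ belongs to a unique index $i(r)$, and $\rho_{i(r)}=r$. The two remaining indices have soft ranks in $[p,p+1]$. Hence $a^r=e_{i(r)}$ for these $r$.

Let $J=\lceil0.51n\rceil$. For each $l\in\mathbb Z/100$, choose distinct ranks $r^l_1,\dots,r^l_J$, none congruent to $l$ or $l+1$ modulo $100$, as follows.

- The *markers* $r^l_1,r^l_2$ exceed $0.9n$, and all $200$ markers are different.
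- The terms $r^l_3,\dots,r^l_k$ lie in $[0.1n,0.7n]$, and $r^l_1+\dots+r^l_k=0.2n^2+O(1)$.
- The next three terms are $0.08n$, $0.06n$ and $0.04n$, up to $O(1)$.
- The remaining terms lie in $(0.7n,0.9n]$.

The second condition can be met. The smallest possible sum is below $0.18n^2$, the largest is above $0.22n^2$, and moving a term to the next allowed rank changes the sum by at most $3$.

For $x\in K_p$, let $l\equiv p\pmod{100}$, write $r_j=r_j^l$, and put $C_j=\{i(r_1),\dots,i(r_j)\}$. For $1\le j<J$, we choose gates that do not depend on $p$ and satisfy:

$(\star)$ For every $p$ and $x\in K_p$, the gate is open at $C_j$ and closed at every other $j$-subset of $C_{j+1}$.

At an ordinary level, take
$$q_S=\tfrac12-\sum_{l'}\sigma_S\big(a^{r^{l'}_{j+1}}\big)\,\sigma_S\big(a^{r^{l'}_1}+a^{r^{l'}_2}\big).$$
For $S\subset C_{j+1}$, the terms with $l'\ne l$ vanish, since $S$ contains no marker of $l'$. The term $l$ is $0$ at $C_j$ and at least $1$ at the other $j$-subsets.

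At a tight or folded level, put $t_j=r^0_1+\dots+r^0_j-0.01n$. Then $\sigma_{C_j}(\rho)=t_j+0.01n+O(1)$. The other $j$-subsets of $C_{j+1}$ have $\sigma_S(\rho)\le t_j-0.01n+O(1)$, because $r_{j+1}$ lies at least $0.02n-O(1)$ below all earlier terms. So we take
$$q_S=\sigma_S(\rho)-t_j\quad\text{(tight)},\qquad q_S=(\sigma_S(\rho)-t_j)(\sigma_{S^c}(\rho)-t_j)\quad\text{(folded)}.$$
The last factor is $0.1n^2+O(n)$ on the sets in question, so $(\star)$ holds in both cases.

If $4\mid n$, we also apply a second gate $q_S=n^2/4-\sigma_S(\rho)$ at level $k-1$. It is open at $C_{k-1}$. It is closed at all $(k-1)$-subsets of $C_{k+1}^c$, whose sums are $0.3n^2+O(n)$. Hence $o_k\wedge\mathbf1$ vanishes at $C_{k+1}^c$, and $1+*$ does not change its coefficient at $C_{k+1}$.

Induction using $(\star)$ now shows that $o_{j-1}\wedge\mathbf1$ has coefficient $1$ at $e_{i(r_1)}\wedge\dots\wedge e_{i(r_j)}$ for all $j\le J$.

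From level $J$ on, we run a separate copy of the signal for each $p$. There is room, since $2n\binom nJ=o(W_n)$. In copy $p$, extend $r_1,\dots,r_J$ to a list of all ranks other than $p$ and $p+1$. For $J\le j\le n-2$, use
$$q_S=\tfrac12-j+\sum_{t\le j}\sigma_S(a^{r_t}).$$
On $K_p$, this gate is open at $C_j$ and closed everywhere else. Thus $o_{n-2}=e_{i(r_1)}\wedge\dots\wedge e_{i(r_{n-2})}$ on $K_p$.

Let $(x,i)\in U_p$, and let $i'$ be the other remaining index. The coefficient of $e_1\wedge\dots\wedge e_n$ in $o_{n-2}\wedge\mathbf1\wedge e_i$ is the sign of the list $(i(r_1),\dots,i(r_{n-2}),i',i)$. This is $\chi_i(x)$ times a sign depending only on $p$. These coefficients are an $A_n$-equivariant linear function of $o_{n-2}$, so we obtain (2).

Each gate outside the tight levels can be written as $q_S=\sum_{i,i'\in S}E_{ii'}(x)$ with a side map $E$. At the folded level we average this expression over $S$ and $S^c$. So all these gates fit within the width $W_n$.

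**Step 4.** A tight layer has no spare neurons. We recover $x$ from the half-sums in (4), which have not been used yet.

For a tight level $j$, let $P_jz=(\sigma_S(z))_{|S|=j}$, and define the $S_n$-equivariant map
$$\Phi_j(z)=(P_j^\top P_j)^{-1}P_j^\top\max(P_jz,t_j),$$
where the maximum is taken entrywise. The next lemma is proved in Appendix C.

**Lemma 4.2.** *On $\mathcal D=\{z:\|z\|_\infty\le2n,\ \sum z_i\ge0.49n^2\}$, the map $\Phi_j$ is injective and $\|\Phi_j(z)-z\|_\infty\le1/n$.*

Put $\varphi(x)=\rho(x)+x/(nR)$. Since $s$ is nondecreasing and $s(t)+s(-t)=1$, pairing the terms $(i,i')$ and $(i',i)$ gives $\langle\rho(x)-\rho(x'),x-x'\rangle\ge0$. Hence $\varphi$ is injective.

Before a tight level, compute $z=\varphi(x)$ and use the gate $q=P_jz-t_j$. This changes $q$ by $O(1)$, so $(\star)$ persists. By (4), the next layer can read both the gated signal and $\Phi_j(z)+O(\eta)$. For odd $n$, the two tight levels are adjacent, and the second uses this vector in place of $z$. Lemma 4.2 shows that $(\star)$ persists there too.

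After the tight layer or layers, we therefore hold $\Psi(x)+O(\eta)$, where $\Psi=\Phi_j\circ\varphi$ or $\Psi=\Phi_{k+1}\circ\Phi_k\circ\varphi$. By Lemma 4.2, $\Psi$ is injective on $K$. Its inverse is continuous and equivariant, so it extends to a side map. This returns a vector $\hat x$ that tends to $x$ uniformly as $\eta\to0$.

We continue with $\hat x$ in place of $x$. For small $\eta$, all later gates are perturbed by less than $\frac14$, so (2) holds exactly. The $d^p$ are bounded independently of $\eta$, so using $\hat x$ in (3) causes an arbitrarily small error. This proves Proposition 4.1. $\square$

## 5 Lower bound

We need the following variant of the small index theorem (Dixon and Mortimer, 1996, Section 5.2). It is proved in Appendix D.

**Lemma 5.1.** *Let $n$ be large and $[S_n:H]\le4B_n$. Then one of the following holds.*

- *Type I: $H$ has an orbit $\Delta$ with $|\Delta|>n/2$ and $\mathrm{Alt}(\Delta)\le H$.*
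- *Type II: $H$ preserves a partition $\{\Delta,\Delta^c\}$ into equal halves and contains $\mathrm{Alt}(\Delta)\times\mathrm{Alt}(\Delta^c)$.*

**Proposition 5.1.** *Let $n$ be large, $V(x)=\prod_{i<j}(x_i-x_j)$ and $F=(V,\dots,V)$ on $[0,1]^n$. If every orbit of hidden neurons of an $A_n$-network has fewer than $W_n$ elements, its distance from $F$ is at least $\|V\|_\infty$. This remains true for any pointwise activation.*

*Proof.* Let $u_v(x)$ be the value of a neuron $v$, including input and output neurons, and let $H_v\le A_n$ be its stabilizer. Both $u_v$ and its preactivation are $H_v$-invariant. Lemma 5.1 applies to $H_v$. The *parts* of $v$ are the set $\Delta_v$ in type I and the two halves in type II.

We show by induction on the layer that $u_v$ is invariant under the symmetric group of each part of $v$. This is clear for the input.

First, a consequence of the induction hypothesis. Suppose $v$ has type I and $S=\Delta_v^c$ satisfies $|S|\ge k_n$. Then
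$$W_n>[A_n:H_v]\ge\binom n{|S|}[\mathrm{Sym}(S):H_v^S]\ge\tfrac12W_n\,[\mathrm{Sym}(S):H_v^S].$$
So $H_v^S=\mathrm{Sym}(S)$. Being invariant under $H_v$ and $\mathrm{Sym}(\Delta_v)$, the function $u_v$ is then also $\mathrm{Sym}(S)$-invariant.

Now let $v'$ be a neuron with preactivation $b+\sum_vc_vu_v$. We use the following observation. Suppose that a group $Q\le S_n$ satisfies $Q\cap A_n\le H_{v'}$, and that each $u_v$ is invariant under some transposition in $Q$. Then $u_{v'}$ is $Q$-invariant. Indeed, the preactivation equals its average over $Q\cap A_n$, and the average of each $u_v$ over $Q\cap A_n$ equals its average over $Q$.

*Case 1: the parts of $v'$ have more than $k_n$ points.* Let $\Delta$ be a part of $v'$, and take $Q=\mathrm{Sym}(\Delta)$. If $\Delta$ meets a part of $v$ in two points, the required transposition exists. Otherwise $v$ has type I, and $\Delta_v^c$ contains at least $|\Delta|-1\ge k_n$ points of $\Delta$. The transposition then exists by the consequence above.

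*Case 2: otherwise.* Then $n\equiv2\pmod4$ and $v'$ has type II. The group $\mathrm{Alt}(\Delta)\times\mathrm{Alt}(\Delta^c)$ has index $W_n$ in $A_n$, so $H_{v'}$ contains an element $h$ outside it.

If $h$ preserves the halves, it is odd on both. If $h$ exchanges them, all its cycles have even length, so their number is even. Then $h^2$ has an even number of cycles on each half. As $n/2$ is odd, $h^2$ is odd on both halves.

In either situation, $Q=\mathrm{Sym}(\Delta)\times\mathrm{Sym}(\Delta^c)$ satisfies $Q\cap A_n\le H_{v'}$. Every part of every $v$ meets one of the halves in two points, so the observation applies. This completes the induction.

The first output is therefore invariant under the transposition $(2\ 3)$, which changes the sign of $V$. At one of $x$ and $(2\ 3)x$, the error is at least $|V(x)|$. $\square$

Theorem 2.1 follows from Theorem 2.2 and Propositions 4.1 and 5.1.

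## 6 Conclusion

For large $n$, equivariant universal approximation holds for all $G\le S_n$ at width $W_n$ and at no smaller width. The alternating group is the only group that needs this many neurons. We have not computed the threshold for $n$ or optimized the depth. The proof depends on the classification of finite simple groups through Maróti's bounds.

## A Review of facts on finite groups

Put $\beta=2\gamma=\frac15\log720$.

**(F1)** A primitive group of degree $m$ not containing $A_m$ has order less than $3^m$ and less than $50m^{\sqrt m}$ (Maróti, 2002). Consequently, a primitive group of degree $m$ has order at most $e^{\beta(m-1)}$, unless $m\ge7$ and it contains $A_m$. Here we use $m!\le e^{\beta(m-1)}$ for $m\le6$ and $3^m\le e^{\beta(m-1)}$ for $m\ge7$.

**(F2)** A subdirect product of nonabelian simple groups is a direct product of full diagonal subgroups, over a partition of the factors (Scott, 1980). For $m\ge7$, every automorphism of $A_m$ is induced by $S_m$.

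**(F3)** Let $\Delta$ be $H$-invariant with $|\Delta|>\max(4,n/2)$. If $H^\Delta\ge\mathrm{Alt}(\Delta)$, then $H\ge\mathrm{Alt}(\Delta)$. Indeed, $H_{(\Delta^c)}$ is normal in $H^\Delta$, and it is nontrivial since $|H|>|\Delta^c|!$.

**(F4)** By the Jordan–Hölder theorem, the chief factors of a finite group $N$, with their $N$-actions, do not depend on the chief series. Distinct nonabelian ones have distinct centralizers. A nonabelian chief factor $X$ occurs in $N/L$ exactly when $L$ centralizes $X$, as one sees from a series through $L$. Hence $X$ occurs in $N/LL'$ exactly when it occurs in both $N/L$ and $N/L'$. It occurs in $N/(L\cap L')$ exactly when it occurs in at least one of them, since $L/(L\cap L')\cong LL'/L'$.

## B Proof of Proposition 3.2

**Lemma B.1.** *Let $P$ be transitive of degree $s$, with $|P|>e^{\beta(s-1)}$. Then $P$ has a nonabelian chief factor $X$ with $k<s$ simple direct factors such that*
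$$|P|\le e^{\beta(s-k)}\,|X|\,|P_X|,$$
*where $P_X$ is the group induced by $P$ on these $k$ factors.*

*Proof.* Take a maximal chain of block systems $\mathcal B_0,\mathcal B_1,\dots$, from the singletons to the whole set. Put $n_l=|\mathcal B_l|$ and $m_l=n_{l-1}/n_l$, and let $P_l$ be the kernel on $\mathcal B_l$. Then $P_l/P_{l-1}$ is a subdirect product of $n_l$ copies of a normal subgroup of a primitive group of degree $m_l$.

Call $l$ *large* if $m_l\ge7$ and this normal subgroup contains $A_{m_l}$. For other $l$, (F1) gives $\log|P_l/P_{l-1}|\le\beta(n_{l-1}-n_l)$. So some level is large.

For large $l$, the intersection $X_l$ of $P_l/P_{l-1}$ with $A_{m_l}^{n_l}$ is subdirect and has index at most $2^{n_l}$. By (F2), $X_l\cong A_{m_l}^{k_l}$, and its simple factors correspond to the classes of an invariant partition of $\mathcal B_l$. These are permuted transitively, so $X_l$ is a chief factor. Since $\beta(m-1)-\log2\ge m$ for $m\ge7$,
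$$\log|P_l/P_{l-1}|\le\beta(n_{l-1}-n_l)+\log|X_l|-n_{l-1}.$$

Choose the chain and a large level $i$ to maximize $D=k_im_i$. Put $X=X_i$ and $k=k_i$. Change the chain above $i$ so that some $\mathcal B_j$, $j\ge i$, is the partition into the $k$ classes of $X$. Then $P/P_j=P_X$, and $\log|X_l|\le D\log m_l$ for every large $l$.

For large $l<i$, we have $D\le n_{i-1}\le n_l$, so $\log|X_l|\le n_{l-1}$. For large $l$ with $i<l\le j$, the sum of $\log|X_l|$ is at most $D\log(n_i/k)\le Dn_i/k=n_{i-1}$. Summing over the levels $l\le j$ gives $\log|P_j|\le\beta(s-k)+\log|X|$. $\square$

**Lemma B.2.** *Consider a loopless weighted multigraph with total edge weight $W$ and weighted degrees at most $D$. Its vertices can be ordered so that the edges leaving each initial segment weigh at most $W/2+D$.*

*Proof.* Ignore isolated vertices. For a vertex set $U$, let $v$ be its degree sum and $e$ the weight inside it. We delete vertices one at a time, keeping $4We\ge v(v-D)$. This holds for the full set.

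By averaging, some vertex of $U$, of degree $d$, sends weight at most $2ed/v$ into $U$. Delete it. If $v\ge2d$, the new inner weight $e'$ satisfies
$$4We'\ge(v-D)(v-2d)\ge(v-d)(v-d-D).$$
If $v<2d$, the last expression is nonpositive, so the inequality is kept in both cases. For each set obtained, the weight leaving it is
$$v-2e\le\frac{v(2W-v)}{2W}+\frac{vD}{2W}\le\frac W2+D.$$
Take the reverse of the deletion order. $\square$

*Proof of Proposition 3.2.* We may assume that $n$ is large. Put $b=\lceil\log^2n\rceil$ and $M=n^{3/4}$.

**Step 1: a subgroup of index $e^{o(n)}$.** In each $G$-orbit, choose a block system with blocks as large as possible subject to having size at most $b$. Call these blocks *cells*. If an orbit has more than one cell, choose a minimal strictly coarser block system, and call its blocks *superblocks*. A superblock has more than $b$ points, and its stabilizer acts primitively on its cells. Call it *huge* if it has more than $M$ cells. There are at most $n^{1/4}$ huge superblocks.

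Let $H\trianglelefteq G$ consist of the elements that stabilize every superblock and act on the cells of each huge one

- evenly, if its primitive group contains the alternating group;
- trivially, otherwise.

By (F1),
$$\log[G:H]\le\frac nb\log n+n^{1/4}\,O(\sqrt n\log n)=o(n).$$

On the cells of a huge superblock, $H$ induces the trivial or the alternating group. Apply (F2) to the superblocks of the second kind. Within each diagonal class the cells correspond equivariantly, and we unite corresponding cells into *columns*. We obtain families $\mathcal C_t$ of $m_t>M$ columns, on which $H$ induces $\prod_t\mathrm{Alt}(\mathcal C_t)$. Taking one column from each family gives at most $n^{1/4}$ points in total.

Let $N$ be the kernel of $H$ on the columns. Let $m=\max m_t$, or $m=0$ if there are no columns. Then $N$ has at least $m$ orbits. If $m>n/2$, the columns of that family are points, and (F3) gives the last assertion of the proposition.

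Let $R$ be the set of points outside the columns. The $H$-orbits in $R$ have at most $bM$ points. For a group $L$, let $\nu(L)$ count its alternating composition factors of degree greater than $M$.

Any subgroup of $H$ induces a group with $\nu=0$ on any invariant subset of $R$. Indeed, fixing cells and then points gives a subnormal series whose factors are permutation groups of degree at most $M$. In particular, $H/N$ and $H^R$ have no nontrivial common quotient, so
$$H=NH_{(R)}.\tag{5}$$
Thus $H$ and $N$ have the same orbits in $R$.

**Step 2: factors seen by columns.** From now on, a *factor* is a nonabelian chief factor $X$ of $N$, and its *weight* is $\log|X|$. It is *visible* in an $N$-invariant set $S$ if it occurs in $N^S$. The factors visible in $S$ have total weight at most $|S|\log n$. In particular, there are at most $n\log n$ factors.

For an $N$-orbit $O$, let $\alpha(O)$ be the logarithm of the product of the orders of the abelian composition factors of $N^O$. For $N^S$, the corresponding quantity is at most $\sum_{O\subset S}\alpha(O)$. The group $N/N_{(S)}N_{(S^c)}$ is a quotient of both $N^S$ and $N^{S^c}$. So (F4) gives
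$$\log\lambda_N(S)\le\frac12\sum_O\alpha(O)+\sum_{X\text{ visible in }S\text{ and }S^c}\log|X|.\tag{6}$$

Fix two columns in each family, and call the factors visible in these columns *exceptional*. Their total weight is $o(n)$. We claim that any other factor $X$ visible in a column is visible in no other column, and not in $R$.

Let $V_t\subset\mathcal C_t$ be the set of columns in which $X$ is visible, so $|V_t|\le m_t-2$. Conjugation by $H$ produces at least $\prod_t\binom{m_t}{|V_t|}$ different factors. Since $\binom M2>n\log n$, this forces $\sum_t|V_t|\le1$.

If $X$ is visible in $R$, then $H_{(R)}$ fixes $X$, because it centralizes $N/N_{(R)}$. By (5), each $V_t$ is then invariant under $\mathrm{Alt}(\mathcal C_t)$, and hence empty. This proves the claim.

**Step 3: ordering $R$.** We define a forest whose vertices are the factors and the $N$-orbits in $R$. Each vertex carries a transitive action of $N$: on the orbit itself, or on the simple direct factors of $X$. If Lemma B.1 applies to the induced group, choose the factor it supplies as the parent. Otherwise the vertex is a root. Degrees decrease strictly towards the roots, so there are no cycles.

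Say that the ancestors of an orbit $O$ are *marked in $O$*. They are visible in $O$. Let $\mu(O)$ be the total weight of the factors visible but not marked in $O$. Applying Lemma B.1 along the path to the root gives
$$\alpha(O)+\mu(O)\le\beta(|O|-1).\tag{7}$$
The same argument gives (7) for orbits inside columns, with $\mu(O)=0$.

List the orbits in $R$ in depth-first order. Then the orbits in which a given factor is marked are consecutive. Cut the list into $O(n^{0.1})$ consecutive *chunks*, each with at most $n^{0.9}$ points. A factor marked in two chunks is marked in the last orbit of some chunk. Such factors have total weight $O(n^{0.1}bM\log n)=o(n)$, and we declare them exceptional as well.

Among the nonexceptional factors, let $W'$ be the total weight of those visible in exactly two chunks. Let $W''$ be that of those visible in at least three. Each is marked in at most one chunk, so
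$$W'+2W''\le\sum_O\mu(O).$$
Regard the factors of the first kind as weighted edges between chunks. The degrees are at most $n^{0.9}\log n$. Reorder the chunks by Lemma B.2.

Now order $[n]$ by listing the columns, family by family, and then the chunks. Let $S$ be an initial segment consisting of whole columns and chunks. By Step 2, the last sum in (6) is at most $W'/2+W''+o(n)$. Hence (7) gives
$$\log\lambda_N(S)\le\frac12\sum_O\big(\alpha(O)+\mu(O)\big)+o(n)\le\gamma(n-m)+o(n).\tag{8}$$

**Step 4: returning to $G$.** The set $S$ splits at most one family of columns into two pieces. By (5), its setwise stabilizer $L$ in $H$ has index at most $2^m$.

Consider the groups induced by $L$ on $S$, on $S^c$ and on $[n]$. In each, the kernel on the columns has $\nu=0$, by Step 1 and because columns have at most $n^{1/4}$ points. So in each, $\nu$ is the number of unsplit families and pieces present that have more than $M$ columns. Therefore
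$$\nu\big(L/H_{(S)}H_{(S^c)}\big)=\nu(L^S)+\nu(L^{S^c})-\nu(L)=0.$$

The group $L/N$ has a subgroup of index at most $2$ that is the product of the alternating groups of the unsplit families and the pieces. Only the two pieces can have at most $M$ columns. Its quotient $L/NH_{(S)}H_{(S^c)}$ has $\nu=0$, and hence has order at most $2(\lfloor M\rfloor!)^2=e^{o(n)}$. It follows that
$$\lambda_H(S)\le2^m\,e^{o(n)}\,\lambda_N(S).$$

Finally, move any prescribed point to the end of the ordering. Every initial segment then differs in at most $n^{0.9}+1$ points from a set $S$ as above. Now (1) and (8) prove the proposition. $\square$

## C Proof of Lemma 4.2

Write $P=P_j$ and $t=t_j$, and let $S$ be a uniformly random $j$-set. For every $y\in\mathbb R^n$,
$$\mathbb E\,\sigma_S(y)^2=\frac{j(n-j)}{n(n-1)}\|y\|_2^2+\frac{j(j-1)}{n(n-1)}\Big(\sum_iy_i\Big)^2\ge\frac15\|y\|_2^2.\tag{9}$$
In particular, $P^\top P$ is invertible.

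For $z\in\mathcal D$, we have $\mathbb E\,\sigma_S(z)\ge0.24n^2$, while $t\le0.21n^2$. For a sample of size $j$ without replacement from $[-2n,2n]$, Hoeffding (1963) bounds the probability of a downward deviation $a$ of the sum by $\exp(-2a^2/(j(4n)^2))$. Thus
$$\Pr[\sigma_S(z)\le t]\le e^{-cn}$$
for an absolute constant $c>0$.

The vector $P(\Phi_j(z)-z)$ is the orthogonal projection of $\mathrm{ReLU}(t-Pz)$ onto the image of $P$. The entries of $\mathrm{ReLU}(t-Pz)$ are at most $3n^2$. By (9),
$$\|\Phi_j(z)-z\|_2^2\le45n^4e^{-cn}\le n^{-2}.$$

Suppose $\Phi_j(z)=\Phi_j(z')$ with $z,z'\in\mathcal D$, and put $y=z-z'$. Then
$$\big\langle Py,\ \max(Pz,t)-\max(Pz',t)\big\rangle=0.$$
Every summand is nonnegative, so $\sigma_S(y)=0$ whenever both $\sigma_S(z)$ and $\sigma_S(z')$ exceed $t$. Hence $\mathbb E\,\sigma_S(y)^2\le2ne^{-cn}\|y\|_2^2$, and (9) gives $y=0$. $\square$

## D Proof of Lemma 5.1

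First let $L\le S_n$ have index $O(B_n)$, with all orbits of size at most $n/2$. Suppose it has at least three orbits. Repeatedly merging the two smallest gives three nonempty invariant sets, each of size at most $h=\lfloor n/2\rfloor$. By log-convexity of the factorial,
$$[S_n:L]\ge\frac{n!}{h!\,(n-h-1)!\,1!}=(n-h)B_n,$$
a contradiction.

So $L$ has two orbits $\Delta,\Delta^c$ of size $n/2$, and it has bounded index in $\mathrm{Sym}(\Delta)\times\mathrm{Sym}(\Delta^c)$. A large simple group has no proper subgroup of bounded index. Hence $L\ge\mathrm{Alt}(\Delta)\times\mathrm{Alt}(\Delta^c)$. Taking $L=H$ proves the lemma when all orbits of $H$ have size at most $n/2$.

Now let $H$ have an orbit $\Delta$ of size $m>n/2$. Then
$$|H^\Delta|\ge\frac{n!}{4B_n\,(n-m)!}\ge\frac{m!}{4^{m+1}}.$$
If $H^\Delta$ is primitive, (F1) and (F3) give type I.

Otherwise $H^\Delta$ preserves a partition into $r\ge2$ blocks of size $a\ge2$. Its index in $\mathrm{Sym}(\Delta)$ is at least the number of such partitions. For $r\ge3$ this gives
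$$4^{m+1}\ge\prod_{j=1}^r\binom{ja-1}{a-1}\ge(r!)^{a-1}\ge(r/e)^{m/2}.$$
Thus $r<50$. The kernel $L$ of $H$ on these blocks has index $O(B_n)$ in $S_n$, and all its orbits have size at most $n/2$. The first part applies to $L$. Since $L$ is normal in $H$, the group $H$ preserves the partition into the two $L$-orbits, and so it has type II. $\square$
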